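# Unbalanced Graph Cuts: A Short Proof of the Bicriteria Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Minimum size bounded capacity cut (MinSBCC) problem asks for an $s$-$t$ cut of capacity at most $B$ whose source side is as small as possible. For non-negative capacities and any $0<\lambda<1$, the parametric flow algorithm of Hayrapetyan, Kempe, Pál and Svitkina has the following guarantee on every feasible instance. Either its cut has capacity at most $B$ and size at most $\frac{1}{1-\lambda}$ times the optimum, or it has capacity at most $\frac{1}{\lambda}B$ and size at most the optimum.

We prove this theorem, for the same algorithm and with the same constants, from a single comparison with the optimal cut. The proof uses no linear program, no integrality lemma and no convex combination of solutions. It also covers non-negative node weights.

## 1 Introduction

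A minimum cut separates a source from a sink as cheaply as possible, but it may leave almost the entire graph with the source. If the source is the origin of a fire or an infection, one would prefer to spend a given budget on confining it to a few nodes. Hayrapetyan, Kempe, Pál and Svitkina [1] formulated this task as the MinSBCC problem, proved it NP-hard, and applied it to epidemics and to communities in graphs.

Their main result is a bicriteria algorithm that needs only one parametric flow computation. Although the algorithm is combinatorial, its analysis passes through two linear programs. In this paper, we show that the guarantee can be read directly from the two cuts between which the algorithm chooses.

**Our Results.** An instance consists of a directed or undirected graph $G=(V,E)$ on $n$ nodes, capacities $c_e\ge 0$, distinct nodes $s$ and $t$, and a budget $B\ge 0$. We identify a cut with its source side $S$, so $s\in S$ and $t\notin S$. Its capacity $\delta(S)$ is the total capacity of the edges leaving $S$. The instance is *feasible* if some cut has $\delta(S)\le B$, and $S^*$ then denotes such a cut with the fewest nodes.

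In Section 2.1, we prove Theorem 2 of [1]: on a feasible instance, and for $0<\lambda<1$, the algorithm returns a $(1,\frac{1}{1-\lambda})$-approximation or a $(\frac1\lambda,1)$-approximation. The first factor refers to capacity and the second to size. The algorithm and the theorem are due to [1]; our contribution is the shorter analysis. It consists of one inequality, followed by one line for each outcome.

The proof of the guarantee invokes no outside result. As in [1], the fast implementation relies on Gallo, Grigoriadis and Tarjan [2]. For completeness, Section 2.2 shows that with unit node weights, fewer than $n$ ordinary minimum cut computations also suffice.

**Related Work.** The proof in [1] writes down a linear relaxation of MinSBCC and its Lagrangian relaxation, and shows that the latter has an integral optimum. It then mixes two cuts so as to spend the budget exactly, argues that the mixture is optimal for the first program, and bounds the mixing coefficient. Burch et al. [3] had earlier obtained the same kind of guarantee for network flow inhibition, by decomposing a fractional optimum into two integral solutions. Chestnut and Zenklusen [4] extended their method to other interdiction problems, and also argue through a convex combination of two Lagrangian optima (see their Theorem 14). We keep the pair of optima that these proofs use, and dispense with the fractional solutions.

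The shortest earlier arguments that we know for factors of this form use weighted sums. They go back at least to Marathe et al. [5]. In our notation, the calculation of Halffmann et al. [6, Proposition 3] shows that a minimizer of $\delta(S)+\bar\alpha|S|$ is a $(\frac1\lambda,\frac1{1-\lambda})$-approximation, where $B>0$ and
$$\bar\alpha=\frac{(1-\lambda)B}{\lambda|S^*|}.$$
This multiplier depends on the unknown optimum, and its minimizer need not be the output of the algorithm. Two further steps would lead from there to the theorem of [1]. Monotonicity in the multiplier [6, Lemma 7] transfers the size bound to the output. A second comparison with $S^*$, at another multiplier, shows that one criterion is met without loss, as in Bazgan et al. [7, Lemma 2.7]. That route is also elementary, but ours needs only the second comparison. It has no tuned multiplier, no auxiliary cut and no monotonicity step.

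The comparison itself is the standard weak duality bound of Lagrangian relaxation. Its consequence for the cut $S^+$ below is Everett's observation [8], and appears in [1] as well. The saving comes from using the same inequality to bound the other cut, $S^-$, which is the case that occupies nearly all of the original proof.

## 2 The Bicriteria Approximation Algorithm

For $\alpha\ge0$, form $G^\alpha$ by giving each node $v\neq t$ an additional edge to $t$ of capacity $\alpha$. In this graph, a cut $S$ has capacity
$$f_S(\alpha)=\delta(S)+\alpha|S|.$$
Each cut thus defines a line, and the minimum cut capacity of $G^\alpha$ is the lower envelope of these finitely many lines.

### 2.1 The Parametric Flow-Based Algorithm

**Algorithm Description:** Following [1], compute the cuts $S_0,\dots,S_k$ whose lines form the successive pieces of the envelope on $[0,\infty)$. The first is a minimum cut of $G$. The last has the least slope, so it is a cut of least size.

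If $\delta(S_0)>B$, report that the instance is infeasible. If $\delta(S_k)\le B$, return $S_k$, which is optimal. Otherwise, there are consecutive cuts $S^-=S_i$ and $S^+=S_{i+1}$ with
$$\delta(S^-)\le B\le\delta(S^+).\tag{1}$$
Return $S^+$ if $\delta(S^+)\le\frac1\lambda B$, and return $S^-$ if not.

**Theorem 1 (Hayrapetyan et al. [1, Theorem 2]).** *Let $0<\lambda<1$. On every feasible instance, the algorithm returns a cut $S$ for which one of the following holds:*

*(a) $\delta(S)\le B$ and $|S|\le\frac1{1-\lambda}|S^*|$;*

*(b) $\delta(S)\le\frac1\lambda B$ and $|S|\le|S^*|$.*

*Proof.* An optimal cut satisfies both statements, so suppose that the algorithm chooses between $S^-$ and $S^+$. Their pieces of the envelope meet at some $\alpha>0$. Both are then minimum cuts of $G^\alpha$; let $M$ be their common capacity in that graph. Comparing them with $S^*$, for which $\delta(S^*)\le B$, gives
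$$\delta(S^-)+\alpha|S^-|\;=\;\delta(S^+)+\alpha|S^+|\;=\;M\;\le\;B+\alpha|S^*|.\tag{2}$$

If $S^+$ is returned, then $B\le\delta(S^+)\le\frac1\lambda B$. Hence (2) gives $|S^+|\le|S^*|$, and (b) holds.

If $S^-$ is returned, then $\delta(S^-)\le B<\lambda\,\delta(S^+)\le\lambda M$. Hence (2) gives
$$\alpha|S^*|\;\ge\;M-B\;>\;(1-\lambda)M\;\ge\;(1-\lambda)\,\alpha|S^-|,$$
and (a) holds. ■

For node weights $w_v\ge0$, give the added edge at $v$ capacity $\alpha w_v$, and read $|S|$ as $\sum_{v\in S}w_v$. The algorithm, the theorem and the proof then hold word for word. We divided only by $\alpha$, $\lambda$ and $1-\lambda$, so zero weights and a zero budget need no separate treatment.

### 2.2 Computing the Cuts

The running time comes from the following result of [2]. Consider a network with $n$ nodes and $m$ edges whose capacities are affine functions of a parameter. Suppose that they are non-decreasing on edges leaving the source, non-increasing on edges entering the sink, and constant elsewhere. Then all breakpoints of the minimum cut capacity, and a nested family of corresponding minimum cuts, can be found in time $O(nm\log(n^2/m))$. This applies to $G^\alpha$ with parameter $-\alpha$, with or without node weights.

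The proof of Theorem 1 uses much less than the whole family. It applies to any two cuts that satisfy (1) and are both minimum in $G^\alpha$ for a common $\alpha>0$. One can find such a pair with the line intersection method of Eisner and Severance [9], following only the branch that contains the budget, as Handler and Zang [10] do for constrained shortest paths. We include this known argument so that, for unit weights, polynomial running time can be checked without [2].

**Proposition 1.** *Suppose that the instance is feasible, has unit node weights, and has $\delta(\{s\})>B$. Then such a pair can be found with fewer than $n$ minimum cut computations.*

*Proof.* We maintain a minimum cut $P$ of some $G^p$ and a minimum cut $Q$ of some $G^q$, with $\delta(P)\le B<\delta(Q)$. Initially, $P$ is a minimum cut of $G$ and $p=0$, while $Q=\{s\}$ and $q=\delta(\{s\})$. The cut $Q$ is minimum in $G^q$ because it has capacity $2q$ there, and every other cut has at least two nodes.

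Since $f_P(0)<f_Q(0)$ and $f_P(q)\ge f_Q(q)$, we have $|P|>|Q|$, and the two lines cross at some $\alpha\in(0,q]$. Also $p\le\alpha$, since $f_P(p)\le f_Q(p)$. Compute a minimum cut $R$ of $G^\alpha$. If $f_R(\alpha)=f_P(\alpha)$, return $(S^-,S^+)=(P,Q)$.

Otherwise, $f_R$ is strictly below both lines at $\alpha$. It is not below $f_P$ at $p$, nor below $f_Q$ at $q$, so the slopes satisfy $|Q|<|R|<|P|$. Replace $(P,p)$ by $(R,\alpha)$ if $\delta(R)\le B$, and replace $(Q,q)$ by $(R,\alpha)$ if not. The positive integer $|P|-|Q|$ starts at no more than $n-2$ and decreases with each replacement. Thus at most $n-2$ minimum cuts are computed after the initial one. ■

## 3 Conclusion

Both outcomes of the bicriteria theorem for MinSBCC follow from inequality (2). The analysis uses only that capacity and size are non-negative and that the two candidates minimize the same weighted sum. The structure of graph cuts is needed only to compute the candidates.

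With node weights, no analysis of this algorithm can improve either constant. Let $0<B<1$, let $t$ be isolated, and let $s$ have weight $0$. Attach two leaves of weights $B$ and $1-B$ to $s$, each by an edge whose capacity equals the weight of the leaf. The capacity and weight of every cut sum to $1$, and the optimal weight is $1-B$. The candidates are $S^-$, of weight $1$, and $S^+=\{s\}$, of capacity $1$. For $B=\lambda$, the algorithm returns a cut of capacity exactly $\frac1\lambda B$. For $B<\lambda$, it returns a cut of $\frac{1}{1-B}$ times the optimal weight, and this factor tends to $\frac1{1-\lambda}$ as $B$ approaches $\lambda$.
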